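\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Complex-contour matrix models with a prescribed multicritical edge:
the least degree of level confinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a spectrum edge of order $m$, the effective Schr\"odinger equation of
Kanzieper and Freilikher leads to the G-multicritical kernel. For $m\ge1$ this
kernel describes no point process, and one may ask which matrix integral, if
any, produces it. The question is answered for eigenvalue integrals with
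polynomial confinement of bounded degree, taken along complex contours with
complex weights. Let $\Phi$ be any non-zero solution of a $2\times2$ Lax system
of the $m$-th equation of the Painlev\'e I hierarchy. It is proved that the
kernel built from $\Phi$ is a scaling limit of such models of degree at most
$d$ if and only if $\Phi$ grows in at most $d$ of the $2m+3$ Stokes sectors.
The least number of integration rays is also found. For the G-kernel both
minima equal $2m+2$, and they are attained by a model whose Dyson's density
lives on $2m+1$ arcs with a common end point. For $m=1$, every solution of
Painlev\'e I is obtained, through its kernel, from confinement of degree at
most four, while cubic confinement gives exactly the tronqu\'ee solutions.
\end{abstract}

\section{Introduction and basic relations}

Local correlations in a unitary invariant matrix model are encoded in a linear
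differential equation for its orthogonal polynomials. Kanzieper and Freilikher
\cite{KF,KF2} used a large-$N$ form of this equation to treat the origin, the
bulk and the soft edge by one method. Near an end point where Dyson's density
vanishes with exponent $m+\frac12$, their equation is equivalent to
\begin{equation}
G'=s^mH,\qquad H'=s^{m+1}G, \label{G}
\end{equation}
with $G$ real and decaying as $s\to+\infty$. It gives the G-multicritical
kernel
\begin{equation}
K^{\rm G}_m(s,s')=\frac{G(s)H(s')-H(s)G(s')}{s-s'}. \label{KG}
\end{equation}
[The formula printed in Ref. \cite{KF} has the factors $s^{-m}$ and
$(s')^{-m}$ interchanged. Equation (\ref{KG}) is what the derivation there
gives, and it agrees with the density of states stated there.] For $m=0$ this
is the Airy kernel.

For $m>0$ Hermitian matrices behave differently. In accordance with the
predictions of Refs. \cite{BMP,BB}, Claeys and Vanlessen \cite{CV} proved that
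the edge $m=2$ is governed by a particular solution of the Painlev\'e I
hierarchy; see Ref. \cite{CIK} for higher even $m$, and Ref. \cite{ADMN} for
Painlev\'e terms in the effective equation at a multicritical origin. However,
Eq. (\ref{G}) is itself a Lax system of that hierarchy. It belongs to another
solution, which for $m=1$ is a symmetric solution of Ref. \cite{Kitaev}.
Moreover, the exact differential equation rests on integration by parts, so it
has the same form on any contour along which the weight decays.

Complex contours are known to produce further solutions of Painlev\'e I
\cite{David,FIK,DK,BT,BD}. In those works a single arc of the spectrum ends at
the critical point, and the solutions obtained are tronqu\'ee, that is, one of
their Stokes multipliers vanishes. The general solution has been described by
formal instanton series involving anti-eigenvalues \cite{MSS}. To our knowledge
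it has not been obtained from a convergent eigenvalue integral, and neither has
the kernel Eq. (\ref{KG}) with $m\ge1$.

Here we determine exactly which models with polynomial confinement of bounded
degree are needed for each kernel of the hierarchy. Theorem \ref{main} bounds
from below the degree of the confinement and the number of integration rays,
and gives a model attaining both bounds. The models have complex weights and
are not probability measures. The description of Stokes data by recessive
solutions follows Sibuya \cite{Sibuya}. The construction uses the steepest
descent method of Ref. \cite{DKMVZ}, and the idea of obtaining a potential from
a glued flat surface, for which see Bertola and Mo \cite{BM}.

Let $v$ be a complex polynomial of degree $d\ge2$. Let
$\Gamma_1,\dots,\Gamma_d$ be the rays from the origin, in counterclockwise
order, on which its leading term is positive. Choose complex weights $\rho_j$
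with $\sum\rho_j=0$, and put $\int_\Gamma=\sum\rho_j\int_{\Gamma_j}$. For
integrands of the form polynomial times $e^{-2v}$, this does not depend on the
common initial point of the rays. A ray is {\it occupied} if $\rho_j\ne0$. The
real axis consists of two occupied rays with weights $\pm1$. A {\it contour
ensemble} is the normalized complex measure
\begin{equation}
\frac1{\mathcal Z_N}\prod_{i<j}(\lambda_i-\lambda_j)^2
\prod_{k=1}^Ne^{-2v(\lambda_k)}d\lambda_k \label{ens}
\end{equation}
on $\Gamma^N$, where $\mathcal Z_N\ne0$ is required.

We recall the standard description of its correlations \cite{FIK,BEH}. Put
$\kappa_j=-2\pi i\rho_j$, and let $+$ denote the left side of an oriented
curve. Consider a matrix $Y$, analytic off the rays and locally bounded, such
that $\Psi=Ye^{-v\sigma_3}$ satisfies
\begin{equation}
\Psi_+=\Psi_-\begin{pmatrix}1&\kappa_j\\0&1\end{pmatrix}\ \text{on }\Gamma_j,
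\qquad
\Psi=(\one+O(z^{-1}))z^{N\sigma_3}e^{-v\sigma_3}\ \text{at }\infty .
\label{RH}
\end{equation}
The rays may be replaced by arcs from any common point with the same asymptotic
directions. This problem is solvable if and only if $\mathcal Z_N\ne0$. The
first column of $Y$ then consists of polynomials, and the correlation functions
of Eq. (\ref{ens}) are $\det\|K_N(\lambda_i,\lambda_j)\|$ with
\begin{equation}
K_N(\lambda,\lambda')=
\frac{\det\left(\varphi(\lambda),\varphi(\lambda')\right)}{\lambda-\lambda'},
\label{CD}
\end{equation}
where $\varphi$ is the first column of $\Psi$. The jumps are constant and
$\det\Psi=1$, so $\Psi'\Psi^{-1}$ is a traceless polynomial matrix of degree
$d-1$. This is the first-order form of the effective Schr\"odinger equation.

We call $K$ a {\it scaling limit} of a sequence of contour ensembles with
kernels $K^{(n)}$ if, for some complex $x_n$ and $\ell_n\neq0$,
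\begin{equation}
\ell_nK^{(n)}(x_n+\ell_ns,x_n+\ell_ns')\to K(s,s') \label{lim}
\end{equation}
uniformly for $s,s'$ in some real interval of positive length. The size $N$,
the coefficients of $v$ and the weights may all depend on $n$ in any way.

\section{Edge systems and their recessive solutions}

Fix $m\ge0$, and put $q=2m+3$ and $\omega=e^{2\pi i/q}$. An {\it edge system}
of order $m$ is an equation
\begin{equation}
\Phi'=\cA(s)\Phi,\qquad \cA=\begin{pmatrix}a&b\\c&-a\end{pmatrix}, \label{sys}
\end{equation}
where $b$ and $c$ are monic polynomials of degrees $m$ and $m+1$, and $a$ is a
polynomial of degree less than $m$. This is the form of the Lax systems of the
Painlev\'e I hierarchy \cite{Takasaki}. A non-zero solution defines the kernel
\begin{equation}
K_\Phi(s,s')=\frac{\det(\Phi(s),\Phi(s'))}{s-s'} .
\end{equation}

Denote the growing part of the primitive of $\sqrt{a^2+bc}$ by
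\begin{equation}
\theta(s)=\frac2q\,s^{q/2}+\sum_{j=0}^mt_js^{j+1/2}.
\end{equation}
The vector $s^{\sigma_3/4}\Phi$ solves a system with matrix
$s^{m+1/2}(\sigma_1+O(s^{-1}))$ and eigenvalues $\pm\theta'+O(s^{-3/2})$. The
classical theory of irregular singular points \cite{Wasow,FIKN}, applied in the
variable $s^{1/2}$, gives for every integer $k$ a unique solution with
\begin{equation}
\psi_k(s)=s^{-\sigma_3/4}
\left[\begin{pmatrix}1\\-(-1)^k\end{pmatrix}+O(s^{-1/2})\right]
e^{-(-1)^k\theta(s)} \label{psi}
\end{equation}
in closed subsectors of $|\arg s-2\pi k/q|<3\pi/q$. This solution is recessive
(decays) in the Stokes sector
\[
S_k=\{|\arg s-2\pi k/q|<\pi/q\}.
\]
The line $L_k=\C\psi_k$ depends only on $k$ modulo $q$, and every solution
outside $L_k$ grows in $S_k$. Since $\det(\psi_k,\psi_{k+1})=\pm2$, we have
$L_k\ne L_{k+1}$. Also $\Phi_2/\Phi_1\sim\pm s^{1/2}$ as $s\to+\infty$, so this
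ratio is not rational. Hence
\begin{equation}
\mathcal B\Phi\equiv0\text{ for a polynomial matrix }\mathcal B
\quad\Longrightarrow\quad\mathcal B=0. \label{trans}
\end{equation}

Given $\Phi\ne0$, let $\cI=\{k\bmod q:\Phi\in L_k\}$. No two elements of $\cI$
are adjacent. For $k\notin\cI$ let $k'$ be the next index outside $\cI$, so
that $k'=k+1$ or $k+2$. Let $\chi_k\in L_k$ be normalized by
$\det(\Phi,\chi_k)=1$. Then
\begin{equation}
\chi_{k'}=\chi_k+\kappa_k\Phi,\qquad \kappa_k=-2\pi i\rho_k, \label{rho}
\end{equation}
defines numbers $\rho_k$, $k\notin\cI$, whose sum is zero. We have $\rho_k\ne0$
exactly when $L_k\ne L_{k'}$. Put
\begin{equation}
d(\Phi)=q-|\cI|,\qquad w(\Phi)=\#\{k:\rho_k\ne0\},\qquad r=q-2|\cI| .
\end{equation}
Thus $d(\Phi)$ counts the sectors in which $\Phi$ grows, and the odd number $r$
counts the indices with $k'=k+1$.

\begin{theorem}\label{main}
Let $\Phi\neq0$ solve an edge system of order $m$.

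(i) If $K_\Phi$ is a scaling limit of contour ensembles of degree at most
$d<\infty$ with at most $w$ occupied rays, then $d\ge d(\Phi)$ and
$w\ge w(\Phi)$.

(ii) Both bounds are attained together. For all large $N$ divisible by $2r$
there is a contour ensemble with confinement $v_N$ of degree $d(\Phi)$ and with
the weights of Eq. (\ref{rho}), such that
\begin{equation}
\ell_NK_N(x_N+\ell_Ns,x_N+\ell_Ns')=K_\Phi(s,s')+O(N^{-1/q}) \label{conv}
\end{equation}
locally uniformly in $\C^2$. Here $x_N\to0$, and $N^{2/q}\ell_N$ has a finite
non-zero limit. The polynomials $v_N/N$ converge to a polynomial $V$ of degree
$d(\Phi)$ which depends only on $m$ and $\cI$. If all $t_j$ vanish, then
$x_N=0$ and $v_N=NV+W$, with a fixed polynomial $W$ of degree at most
$(r-1)/2$.
\end{theorem}

The two parts are proved in the next two Sections.

\section{Lower bound}

Recessive solutions are defined at infinity, while a scaling limit sees only
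bounded sets. We first show that, for systems of bounded degree, a solution
which is nearly recessive at a finite point keeps its direction out to
infinity.

\subsection{Propagation of the recessive direction}

For $X\in SL(2,\C)$ with $\|X\|>1$, let $\Theta(X)$ be the line in $\C^2$ which
$X$ contracts most, namely by the factor $\|X\|^{-1}$. We measure the distance
between lines by the sine of their angle. The singular value decomposition
gives, for a unit vector $\mathbf e$,
\begin{equation}
\|X\|^{-1}\le\|X\mathbf e\|,\qquad
\dist(\C\mathbf e,\Theta(X))\le\|X\mathbf e\|/\|X\| . \label{svd}
\end{equation}

\begin{lemma}\label{prop}
Let $X$ be an entire solution of $X'=\cA X$ with $\det X=1$ and
$\|\cA(z)\|\le C_0(1+|z|)^d$. For $T>\max_{|z|\le1}\|X(z)\|$ put
\[
\Omega=\{|z|>1:\ \|X(z)\|>T|z|^{d+2}\}.
\]
Every component of $\Omega$ is unbounded. On each component the oscillation of
$\Theta(X(z))$ is at most $CT^{-2}$, where $C$ depends only on $C_0$ and $d$.
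\end{lemma}

\begin{proof}
The function $\log\|X\|-(d+2)\log|z|$ is subharmonic for $z\ne0$ and is less
than $\log T$ on the unit circle. The maximum principle excludes bounded
components.

Cover $\{|z|\ge1\}$ by open discs $D_i$ with centres $z_i$, $|z_i|\ge1$, and
radii $|z_i|^{-d}$, using $O(2^{j(2d+2)})$ centres in $2^j\le|z|<2^{j+1}$. By
Gronwall's inequality, $\|X(z')X(z)^{-1}\|\le C$ for $z,z'\in D_i$. If both
points are in $\Omega$, apply Eq. (\ref{svd}) to $X(z')$ and a unit vector in
$\Theta(X(z))$. This gives
\[
\dist\big(\Theta(X(z)),\Theta(X(z'))\big)\le\frac{C}{\|X(z)\|\,\|X(z')\|}
\le CT^{-2}|z_i|^{-2d-4}.
\]
Any two points of a component are joined by a finite chain of the sets
$D_i\cap\Omega$, in which consecutive sets meet and no index is repeated. Since
$\sum_i|z_i|^{-2d-4}\le C$, the claim follows.
\end{proof}

\subsection{Convergence of the differential equations}

Assume the hypothesis of Theorem \ref{main}(i). The left side of Eq.
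(\ref{lim}) is the kernel of the contour ensemble with confinement
$v(x_n+\ell_ns)$ and the same weights. We may therefore suppose that
$K^{(n)}\to K_\Phi$ uniformly on $\Delta\times\Delta$, where $\Delta$ is a
compact interval. Let $\Psi_n$ solve Eq. (\ref{RH}), with first column
$\varphi_n$.

Choose $s_1,s_2\in\Delta$ with $\Phi(s_1),\Phi(s_2)$ independent. By Eq.
(\ref{CD}), for large $n$ there is an invertible matrix $C_n$ with
$C_n\varphi_n(s_i)=\Phi(s_i)$. The coordinates of $\varphi_n(s)$ in the basis
$\varphi_n(s_1),\varphi_n(s_2)$ are ratios of the determinants in Eq.
(\ref{CD}). Hence $\Phi_n=C_n\varphi_n\to\Phi$ uniformly on $\Delta$. The
matrices $\cA_n=C_n\Psi_n'\Psi_n^{-1}C_n^{-1}$ are traceless polynomials of
degree less than $d$, and
\begin{equation}
\Phi_n(s)-\Phi_n(s_1)=\int_{s_1}^s\cA_n(t)\Phi_n(t)\,dt . \label{int}
\end{equation}
If their coefficients were unbounded, we could divide Eq. (\ref{int}) by the
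largest one and pass to a subsequential limit. This would give a non-zero
polynomial matrix annihilating $\Phi$, contrary to Eq. (\ref{trans}). Any limit
point $\cA_*$ of $\cA_n$ satisfies $(\cA_*-\cA)\Phi=0$. So $\cA_n\to\cA$
coefficientwise.

Let $X$ be a fundamental matrix of Eq. (\ref{sys}) with first column $\Phi$ and
determinant one. Let $X_n'=\cA_nX_n$ with $X_n(s_1)=X(s_1)$. Then $X_n\to X$
locally uniformly in $\C$, and Lemma \ref{prop} applies to all $X_n$ with the
same $C_0$. Using $X$, we regard each $L_k$ as a line in $\C^2$. The line of
$\Phi$ is then $\C\mathbf e_1$.

\subsection{Counting the sectors}

Choose $\delta>0$ so that distinct lines among the $L_k$ and $\C\mathbf e_1$
are more than $10\delta$ apart. By Eqs. (\ref{psi}) and (\ref{svd}), as
$t\to+\infty$ the norm $\|X(t\omega^k)\|$ grows faster than any power, and
$\Theta(X(t\omega^k))\to L_k$. We make the following choices, in this order,
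for all $k$ at once.

First take $R>1$ so that $\|X(t\omega^k)\|>2$ and
$\dist(\Theta(X(t\omega^k)),L_k)<\delta$ for $t\ge R$. Next take $T$ larger
than all $\|X_n\|$ on $|z|\le R$, with $CT^{-2}<\delta$ in Lemma \ref{prop}.
Then take $R_1>R$ with $\|X(R_1\omega^k)\|>TR_1^{d+2}$. Finally fix $n$ so
large that $X_n$ satisfies the same strict inequalities as $X$ for
$R\le t\le R_1$.

Write $\Theta(z)=\Theta(X_n(z))$, and let $\Omega\subset\{|z|>R\}$ be the set
of Lemma \ref{prop} for $X_n$. Let $\mathcal C_k$ be the union of the segment
$[R\omega^k,R_1\omega^k]$ and the component of $\Omega$ containing its outer
end. This set is path connected and unbounded, it meets $|z|\le R$ only at
$R\omega^k$, and
\begin{equation}
\dist(\Theta(z),L_k)<2\delta\quad\text{on }\mathcal C_k . \label{tract}
\end{equation}

We claim the following separation property. {\it If $l\ne k$, then $R\omega^k$
cannot be joined to $R\omega^l$ through $|z|>R$ by a path on which $\Theta$
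stays within $5\delta$ of $L_k$.} Indeed, such a path forces $L_l=L_k$, so
$l\ne k\pm1$. We may take the path simple. It then separates one of the points
$R\omega^{k\pm1}$ from infinity in $|z|\ge R$. The corresponding set
$\mathcal C_{k\pm1}$ must meet the path. This gives
$\dist(L_k,L_{k\pm1})<7\delta$, which is impossible.

In particular the sets $\mathcal C_k$ are pairwise disjoint. For if two of them
met, their lines would coincide by Eq. (\ref{tract}), and their union would
contain a forbidden path.

We now use the behaviour of the fixed $n$-th ensemble at infinity. Put
$f=\re v-N\log|z|$. Between $\Gamma_j$ and $\Gamma_{j+1}$ we have
$X_n=C_n\Psi_nU_j$, where $U_j$ is constant and $U_j\mathbf e_1=\mathbf e_1$.
Put $\Lambda_j=\C U_j^{-1}\mathbf e_2$. Then $\Lambda_j=\Lambda_{j-1}$ unless
$\Gamma_j$ is occupied. By Eq. (\ref{RH}), $\|X_n\|$ is comparable to $e^{|f|}$
for large $|z|$. By Eq. (\ref{svd}) there is $T'>0$ such that, for large $|z|$
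in this sector,
\begin{equation}
\dist(\Theta,\C\mathbf e_1)<\delta\ \text{ if }f\ge T',\qquad
\dist(\Theta,\Lambda_j)<\delta\ \text{ if }f\le-T'. \label{inf}
\end{equation}
Take a large circle $|z|=R_2>R_1$. Its points in $\Omega$ satisfy $|f|\ge T'$.
Its part where $f\le-T'$ consists of one arc in each sector, because $f$,
divided by $R_2^{\deg v}$, converges in $C^1$ to a sinusoidal function of the
angle.

In each $\mathcal C_k$ choose a simple arc from $R\omega^k$ to its first point
$z_k$ on this circle. These arcs are disjoint, so the $z_k$ lie in the same
cyclic order as the indices. If $k\notin\cI$, then $L_k\ne\C\mathbf e_1$. By
Eqs. (\ref{tract}) and (\ref{inf}), $z_k$ lies on the arc $f\le-T'$ of some
sector $j(k)$, and $\dist(L_k,\Lambda_{j(k)})<3\delta$.

If $j(k)=j(l)$ for $k\ne l$, then $L_k=L_l$, and this arc together with
$\mathcal C_k$ and $\mathcal C_l$ violates the separation property. So
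$k\mapsto j(k)$ is injective, whence $d\ge d(\Phi)$. It also preserves cyclic
order. Whenever $L_k\ne L_{k'}$ we have $\Lambda_{j(k)}\ne\Lambda_{j(k')}$, so
an occupied ray is crossed on the counterclockwise way from sector $j(k)$ to
sector $j(k')$. Different $k$ give different rays. Hence $w\ge w(\Phi)$, and
Theorem \ref{main}(i) is proved.

\section{Construction of the extremal ensemble}

Throughout this Section $d=d(\Phi)=(q+r)/2$, the size $N$ is divisible by $2r$,
and
\[
J(\kappa)=\begin{pmatrix}0&\kappa\\-\kappa^{-1}&0\end{pmatrix}.
\]

\subsection{Wave-functions near the edge}\label{local}

For each $k\notin\cI$ draw an outward ray in the $s$ plane. If $k'=k+1$, it is
the common boundary of $S_k$ and $S_{k+1}$, and we call it a {\it leg}. If
$k'=k+2$, it is the bisector of $S_{k+1}$. These $d$ rays cut the plane into
regions, each containing one sector $S_k$ with $k\notin\cI$. In that region
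take the matrix $(\Phi,\chi_k)$. By Eq. (\ref{rho}) it has the triangular jumps
of Eq. (\ref{RH}).

On a leg $\kappa_k\ne0$, and we {\it open a lens}. This means that in the
wedges of angle $\pi/2q$ on the $\pm$ sides of the leg we multiply on the right
by
\begin{equation}
\begin{pmatrix}1&0\\ \mp\kappa_k^{-1}&1\end{pmatrix}. \label{lens}
\end{equation}
Denote the resulting piecewise analytic matrix by $P(s)$. It equals
$(-\chi_k/\kappa_k,\chi_{k+1})$ in the $+$ wedge and
$(\chi_{k+1}/\kappa_k,\chi_k)$ in the $-$ wedge. Its jump on the leg is
$J(\kappa_k)$, and its jumps on the two lips of the lens are lower triangular.

In $S_k$, with the branch of Eq. (\ref{psi}), put $\vartheta=(-1)^k\theta$ if
$k\in\cI$ and $\vartheta=-(-1)^k\theta$ otherwise. Then $\vartheta$ is analytic
off the legs and changes sign across them. Its real part tends to $+\infty$ on
the bisectors drawn above and to $-\infty$ on the lips.

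Each column of $P$ is a multiple of a solution $\psi_j$ for which Eq.
(\ref{psi}) is valid at the point in question, with one exception. The
exception is the column $\Phi$ in $|\arg s-2\pi k/q|\le\pi/2q$, $k\notin\cI$.
There $\Phi$ is a non-zero multiple of $\psi_{k+1}$ plus an exponentially
smaller multiple of $\psi_k$. Consequently, uniformly as $s\to\infty$,
\begin{equation}
P(s)=B(s)\left(\one+O(s^{-1/2})\right)e^{-\vartheta(s)\sigma_3}, \label{P}
\end{equation}
where $B$ is $s^{-\sigma_3/4}$ times a sectorwise constant matrix of
determinant one. Along any ray $B_-^{-1}B_+$ is constant. Letting $s\to\infty$
in the jump relations of $P$, we find that $B$ has the jump $J(\kappa_k)$ on
the legs and no other jumps.

We shall also apply this construction to the Airy system, with
$\Phi=\rho^{-1/2}({\rm Ai},{\rm Ai}')^T$. Then $q=3$ and $\cI=\{0\}$. There is
one leg, of weight $-\rho$, and one bisector, of weight $\rho$ [the case $m=0$
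of the direct computation leading to Eq. (\ref{rhoG})]. Reversing the leg and
changing the sign of its weight alters neither the jump condition nor Eq.
(\ref{lens}). So this matrix $P$ describes a leg of weight $\rho$ which arrives
at a point and continues as a bisector of the same weight.

\subsection{Dyson's density on a star}

Take a planar tree with a central vertex and $q$ edges issuing from it. They
separate faces $F_k$, $k\bmod q$, in counterclockwise order. If neither $k$ nor
$k+1$ is in $\cI$, the edge between $F_k$ and $F_{k+1}$ has length $\pi/r$ and
is again called a leg. It ends at a {\it tip}, from which two infinite edges
issue. All other edges at the centre are infinite. Call the faces $F_k$ with
$k\notin\cI$ negative. Call the other $F_k$, and the $r$ faces beyond the tips,
positive. There are $d$ faces of each sign. An infinite edge separates faces of
opposite signs, and a leg separates two negative faces.

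Make each positive face a half-plane $\re\phi>0$ and each negative face a
half-plane $\re\phi<0$, with the vertices at points of $(i\pi/r)\mathbb Z$.
Glue them isometrically along the tree, respecting orientation. Modulo
$i\pi/r$, the coordinate $\phi$ is continuous across the infinite edges and
changes sign across the legs. Thus $d\phi^2$ is a holomorphic quadratic
differential on a simply connected Riemann surface. It has a zero of order
$q-2$ at the centre, simple zeros at the tips, and no other zeros.

The metric $|d\phi|$ is complete, and flat outside a finite set. By Huber's
theorem on complete surfaces of finite total curvature \cite{Huber}, the
surface is conformally $\C$. Choose a coordinate $z$ vanishing at the centre,
and write $d\phi^2=Q(z)dz^2$. A holomorphic differential without zeros near a
puncture, whose metric is complete there, has a pole at the puncture
\cite[\S9]{Osserman}. Applied to $\sqrt Q\,dz$, this shows that $Q$ is a
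polynomial. Its degree is the number of its zeros, $q-2+r=2d-2$.

Let $\Sigma$ be the union of the legs. A counterclockwise circuit of $\Sigma$
runs along both sides of every leg with a negative face on its right, so
$\oint d\phi=-2\pi i$. Therefore
\begin{equation}
\phi(z)=V(z)-\log z+O(z^{-1}),\qquad z\to\infty, \label{V}
\end{equation}
with a polynomial $V$ of degree $d$. The function $e^{N\phi}$ is analytic off
$\Sigma$, and $e^{N(\phi_++\phi_-)}=1$ on $\Sigma$. Note that $\re(V-\phi)$ is
the logarithmic potential of the probability measure $\pi^{-1}|Q|^{1/2}|dz|$ on
$\Sigma$. This measure is the Dyson's density of the model. It vanishes as
$|z|^{m+1/2}$ on each of its $r$ arcs.

In each positive face draw the half-line from its vertex on which $\phi$ has
constant imaginary part. By Eq. (\ref{V}), these $d$ half-lines go to infinity
in the $d$ directions where the leading term of $V$ is positive. Together with
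the legs they form $d$ arcs from the origin. The arc which follows the negative
face $F_k$ counterclockwise is given the weight $\rho_k$. As the lens around a
leg we take the two right isosceles triangles in the adjacent half-planes which
have the leg as hypotenuse.

Near the centre there is a conformal coordinate $\zeta$ which takes $F_k$ into
$S_k$, with $\phi\equiv\vartheta_0(\zeta)$ modulo $i\pi/r$. Here
$\vartheta_0=\pm\frac2q\zeta^{q/2}$ is the leading term of $\vartheta$. In this
coordinate the arcs and lips are exactly those of Section \ref{local}. The same
holds at each tip, for the Airy system. Fix small discs $|\zeta|<\varepsilon$
about the vertices. Outside the discs, for some $c_0>0$,
\begin{equation}
\re\phi\le-c_0\ \text{ on the lips},\qquad
\re\phi\ge c_0(1+|z|)^d\ \text{ on the half-lines}. \label{signs}
\end{equation}

\subsection{Tuning the confinement}

If all $t_j$ vanish, then in the central disc
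\begin{equation}
e^{N\phi}=e^{\vartheta(N^{2/q}\zeta)}, \label{match}
\end{equation}
and this step is omitted. In general we arrange Eq. (\ref{match}) by a small
deformation. Let $\eta(\zeta)$ be a smooth function equal to one for
$|\zeta|\le2\varepsilon$ and to zero for $|\zeta|\ge3\varepsilon$. Put
\[
\tilde\phi=\phi+\eta(\zeta)
\left[N^{-1}\vartheta(N^{2/q}\zeta)-\vartheta_0(\zeta)\right].
\]
The bracket changes sign across the legs. In the annulus
$\varepsilon\le|\zeta|\le3\varepsilon$ it is $O(N^{-2/q})$ together with its
derivatives. Hence $\mu_N=\bar\partial\tilde\phi/\partial\tilde\phi$, extended
by zero outside this annulus, is single-valued and smooth, and tends to zero in
$C^1$.

Let $h_N(z)=z+O(z^{-1})$ be the principal solution of
$\bar\partial h_N=\mu_N\partial h_N$. It is a diffeomorphism of $\C$, conformal
off the support of $\mu_N$. By the H\"older estimate for the Beurling
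transform, $h_N-z\to0$ in $C^1(\C)$ \cite{AIM}. The function
$\tilde\phi\circ h_N^{-1}$ is locally analytic off $h_N(\Sigma)$. It satisfies
Eq. (\ref{V}) with a polynomial $V_N\to V$ having the same leading term as $V$.

We transport the arcs, lenses, discs and local coordinates by $h_N$ and keep
their names. We also write $\phi$ for $\tilde\phi\circ h_N^{-1}$. Now Eq.
(\ref{match}) holds exactly, and so does its Airy counterpart at each tip. The
relation $e^{N(\phi_++\phi_-)}=1$ is preserved, and Eq. (\ref{signs}) holds
uniformly for large $N$.

\subsection{Wave-functions away from the vertices}

Let $z_0$ be the centre and $z_1,\dots,z_r$ the tips. Let $\Sigma_i$ be the leg
ending at $z_i$, and $\kappa^{(i)}$ its jump parameter. Since $r$ is odd, we
can choose signs $\epsilon_0,\dots,\epsilon_r$ with zero sum. Off $\Sigma$
define
\[
\gamma=\prod_{i=0}^r(z-z_i)^{\epsilon_i/4},\qquad
M_0=\frac12\begin{pmatrix}\gamma+\gamma^{-1}&-i(\gamma-\gamma^{-1})\\
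i(\gamma-\gamma^{-1})&\gamma+\gamma^{-1}\end{pmatrix},
\]
with $\gamma(\infty)=1$. Going round the tip $z_j$ shows that
$\gamma_+=i\epsilon_j\gamma_-$ on $\Sigma_j$, so $M_0$ has the jump
$J(\epsilon_j)$ there. With $y=\prod_{i=0}^r(z-z_i)^{1/2}$, put
\[
D(z)=\frac{y(z)}{2\pi i}\sum_{j=1}^r\int_{\Sigma_j}
\frac{\log(\epsilon_j\kappa^{(j)})}{y_+(t)(t-z)}\,dt,\qquad
M=M_0e^{-D\sigma_3}.
\]
The function $D$ is bounded near the vertices, and
$D_++D_-=\log(\epsilon_j\kappa^{(j)})$ on $\Sigma_j$. So $M$ has determinant
one, jumps $J(\kappa^{(j)})$, and at most inverse fourth-root singularities.

At infinity $D=W_N+O(z^{-1})$, where $W_N$ is a polynomial of degree at most
$(r-1)/2<d$. We absorb it into the confinement:
\begin{equation}
v_N=NV_N+W_N .
\end{equation}
By Eq. (\ref{V}), the matrix $Me^{-N\phi\sigma_3}$ then has exactly the
behaviour at infinity required in Eq. (\ref{RH}). [This choice removes the
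theta functions, and the solvability condition, which usually accompany a
spectrum with several arcs.] Since the vertices and legs converge as
$N\to\infty$, so does $W_N$. Outside the discs, $M_0=O(1)$ and
$D=O((1+|z|)^{d-1})$ uniformly in $N$.

\subsection{Matching and the two-point kernel}

Consider Eq. (\ref{RH}) for $v_N$ on our arcs, with the lenses opened by Eq.
(\ref{lens}). As an approximate solution take
\[
\Psi^{\rm ap}=Me^{-N\phi\sigma_3}\ \text{ outside the discs},\qquad
\Psi^{\rm ap}=E(z)N^{\sigma_3/2q}P(N^{2/q}\zeta)\ \text{ in the central disc},
\]
where $E=MB(\zeta)^{-1}$. In the disc about a tip use the same formula for the
Airy system. The matrix $E$ has no jumps and is $O(|\zeta|^{-1/2})$. It is
therefore analytic, and by the maximum principle it is bounded uniformly in
$N$. Hence $\Psi^{\rm ap}$ has the correct jumps inside the discs and on all of
$\Sigma$.

Since $B(N^{2/q}\zeta)=N^{-\sigma_3/2q}B(\zeta)$, Eqs. (\ref{P}) and
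(\ref{match}) show that the mismatch on the central circle is
\[
M\left(\one+O(N^{-1/q})\right)M^{-1}=\one+O(N^{-1/q}).
\]
On the other circles it is $\one+O(N^{-1/3})$. The jumps omitted outside the
discs contribute $\one+O(|e^{-2N\phi-2D}|)$ on the half-lines and
$\one+O(|e^{2N\phi+2D}|)$ on the lips. By Eq. (\ref{signs}), these are
exponentially close to $\one$.

Thus the correction $\mathcal R$, for which $\mathcal R\Psi^{\rm ap}$ is to
solve the opened problem, has jumps $\one+O(N^{-1/q})$ in $L^2\cap L^\infty$.
Its contours are uniformly bi-Lipschitz images of a fixed contour, so their
Cauchy operators are uniformly bounded \cite{GDavid}. By the small-norm theorem
\cite{DKMVZ}, $\mathcal R$ exists for large $N$, has determinant one, and
equals $\one+O(N^{-1/q})$ for $|\zeta|\le\varepsilon/2$. Closing the lenses, we
obtain a solution of Eq. (\ref{RH}). In particular $\mathcal Z_N\ne0$.

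Near the centre the first column of this solution is
\[
\varphi(z)=Z(z)\,\Phi(N^{2/q}\zeta(z)),\qquad Z=\mathcal REN^{\sigma_3/2q}.
\]
The matrix $\mathcal RE$ is analytic, uniformly bounded and of determinant one.
Hence $Z(z)^{-1}Z(z')=\one+O(N^{1/q}|z-z'|)$. Put $x_N=z_0$ and
$\ell_N=N^{-2/q}/\zeta'(z_0)$. For $z=x_N+\ell_Ns$ and $z'=x_N+\ell_Ns'$, with
$s,s'$ bounded, we get
\[
N^{2/q}\zeta(z)=s+O(N^{-2/q}),\qquad
Z(z)^{-1}Z(z')=\one+O(N^{-1/q}|s-s'|).
\]
The first estimate may be differentiated in $s$. Substitution into Eq.
(\ref{CD}) gives Eq. (\ref{conv}). If all $t_j$ vanish, no deformation was
made, so $x_N=0$, $V_N=V$, and $W_N$ does not depend on $N$. This proves
Theorem \ref{main}(ii).

\section{Local eigenvalue correlations}

\subsection{The G-multicritical law}

Equation (\ref{G}) is an edge system with all $t_j=0$, and $\Phi=(G,H)^T$ spans
$L_0$. Since $(GH)'=s^mH^2+s^{m+1}G^2>0$ for $s>0$, we have $G(0)H(0)<0$. Put
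$\tau=\pi(m+1)/q$, and normalize $G$ by
\[
G(0)H(0)=-\frac{\tan(\tau/2)}{2\pi}.
\]
For even $m$ this is the normalization of Ref. \cite{KF}, as one sees from the
first terms of the Bessel series given there. An elementary observation shows
why complex weights cannot be avoided.

\begin{proposition}\label{neg}
Let $m\ge1$. Every real interval of positive length contains points
$s_1,\dots,s_n$ with $\det\|K^{\rm G}_m(s_i,s_j)\|<0$. Hence on no interval are
the G-correlation functions the limits of those of point processes.
\end{proposition}

\begin{proof}
Otherwise the real symmetric kernel $K^{\rm G}_m$ is positive semidefinite on
the interval. By taking finite differences, so is the matrix of its Taylor
coefficients at an interior point. The kernel is entire, so it is positive
semidefinite on the whole real axis. But Eq. (\ref{G}) gives
\[
K^{\rm G}_m(0,0)=0,\qquad
K^{\rm G}_m(s,0)=\frac{H(0)^2}{m+1}\,s^m+O(s^{m+1}),
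\]
so the determinant at the points $0,s$ is negative for small $s\ne0$.
\end{proof}

This excludes every Hermitian ensemble, with or without a logarithmic
singularity. To apply Theorem \ref{main}, note that
$\left(G(\omega^{-k}s),\,e^{-2ik\tau}H(\omega^{-k}s)\right)^T$ also solves Eq.
(\ref{G}), and spans $L_k$. Since $G(0)H(0)\neq0$ and $m+1$ is prime to $q$,
the $q$ lines $L_k$ are distinct. So $\cI=\{0\}$, $d(\Phi)=w(\Phi)=2m+2$ and
$r=2m+1$. Further,
\[
\chi_k(0)=\frac{-1+i\cot k\tau}{2G(0)H(0)}\,\Phi(0)
+\begin{pmatrix}0\\1/G(0)\end{pmatrix},
\]
and Eq. (\ref{rho}) gives the real weights
\begin{equation}
\rho_k=\frac{\cot k'\tau-\cot k\tau}{2\tan(\tau/2)},\qquad k=1,\dots,2m+2,
\label{rhoG}
\end{equation}
where $k'=k+1$, except that $(2m+2)'=1$.

\begin{corollary}
Contour ensembles of bounded degree can have $K^{\rm G}_m$ as a scaling limit
only if degree $2m+2$ or more, and $2m+2$ or more occupied rays, are allowed.
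Conversely, there are polynomials $V$ of degree $2m+2$ and $W$ of degree at
most $m$ such that the ensemble with $v=NV+W$ and the weights Eq. (\ref{rhoG})
has the scaling limit $K^{\rm G}_m$, with error $O(N^{-1/(2m+3)})$, as
$N\to\infty$ through multiples of $4m+2$.
\end{corollary}

For even $m$ we have $\cot(m+1)\tau=-\cot(m+2)\tau=\tan(\tau/2)$, so
$\rho_{m+1}=-1$. The leg along the negative $s$ axis, traversed towards the
edge, thus carries the ordinary measure $d\lambda$. This agrees with the
constant obtained in Ref. \cite{KF} by fitting to Dyson's density on that axis.
The other $2m$ legs end at the same point and leave it in non-real directions.

\subsection{The general solution of Painlev\'e I}

For $m=1$, let $u(x)$ be any solution of $u''=6u^2+2x$. Away from its poles,
the Lax pair consists of the edge system
\begin{equation}
\partial_s\Phi=\begin{pmatrix}u'/2&s-u\\s^2+us+u^2+x&-u'/2\end{pmatrix}\Phi
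\label{PI}
\end{equation}
and the equations $\partial_x\Phi_1=\Phi_2$, $\partial_x\Phi_2=(s+2u)\Phi_1$.
Here $\theta=\frac25s^{5/2}+xs^{1/2}$. The solutions $\psi_k$ satisfy both
halves of the pair, so the determinants $\det(\psi_j,\psi_k)$ do not depend on
$x$ \cite{FIKN}. The solution $u$ is tronqu\'ee exactly when a Stokes
multiplier vanishes \cite{Kapaev}, that is, when $L_{k-1}=L_{k+1}$ for some
$k$.

The kernel $K_\Phi$ determines $u(x)$. Indeed, it determines $\Phi$ up to a
constant matrix, and hence $\cA$ up to conjugation, by Eq. (\ref{trans}). A
conjugation preserving the leading term of $\cA$ is unipotent and lower
triangular up to a scalar. It adds a multiple of $b$ to $a$, and so is trivial
because $\deg a<\deg b$.

\begin{corollary}
Let $u$ be any solution of Painlev\'e I. There are a polynomial $V$ of degree
at most four and weights $\rho_k$, both independent of $x$, with the following
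property. For every $x$ which is not a pole of $u$, the kernel $K_{\psi_0}$ of
Eq. (\ref{PI}) is a scaling limit of contour ensembles with these weights, with
$\deg v_N=\deg V$ and $v_N/N\to V$. Some kernel $K_\Phi$ of Eq. (\ref{PI}) is a
scaling limit of ensembles of degree at most three if and only if $u$ is
tronqu\'ee.
\end{corollary}

\begin{proof}
For $\Phi=\psi_0$ we have $d(\Phi)\le4$. The set $\cI$ and the numbers
$\kappa_k=\det(\chi_{k'},\chi_k)$ do not depend on $x$, so Theorem
\ref{main}(ii) gives the first assertion. By Theorem \ref{main}, degree three
suffices exactly when some $\Phi$ lies in two of the five lines $L_k$. Two
non-adjacent indices modulo five are of the form $k\pm1$.
\end{proof}

\section{Concluding remarks}

An effective Schr\"odinger equation at a multicritical edge carries Stokes data,
and these decide which matrix models can lead to it. For contour ensembles of
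bounded degree we have found that: (i) {\it the least degree of confinement is
the number of Stokes sectors in which the wave-function grows}; (ii) {\it the
least number of occupied rays is the number of changes of the recessive line as
one goes round those sectors}.

Since $w(\Phi)\ge r$ and $r$ is odd, two occupied rays force $r=1$, however the
coefficients are tuned. The wave-function must then decay in $m+1$ sectors. The
function $G$ decays in only one, so a single line of integration gives the
G-multicritical law only for $m=0$. With $2m+2$ rays and confinement of degree
$2m+2$, the law holds exactly for every $m$.

Our results concern kernels, and hence correlation functions. We have not
studied the free energy of these models, or complex confinement whose degree
grows with $N$.

\end{document}
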